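# ArcVer: The Exact Price of Unifying Multi-step and Multi-draft Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative verification has been optimized in two directions: the Greedy method handles several candidates at one step, and Block Verification handles several steps along one chain. UniVer combines them and is never worse than the first. We ask whether it, or any other verifier, is also never worse than the second. The answer is no. On a complete Greedy tree of depth $D$, UniVer can accept at most $2$ tokens in expectation while a single chain accepts at least $\sqrt D-1$. We then determine the exact trade-off. A lossless verifier that reads the target only on the tree can guarantee a fraction $\gamma_G$ of Greedy's acceptance length and a fraction $\gamma_B$ of Block Verification's, for all models and depths, if and only if $\gamma_G^2+\gamma_B^2\le1$. Our verifier, ArcVer, attains every such pair on every prefix. The best common fraction is therefore $1/\sqrt2$. It can be approached in polynomial time, and a closed-form verifier reaches $0.618$.

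## 1 Introduction

Speculative decoding [1, 2] lets a small draft model propose tokens that a large target model checks in one pass. The verifier should keep as many of these tokens as it can without changing the target distribution.

Two verifiers are known to be optimal in their own settings. In the horizontal direction, the Greedy method [3] drafts the top $m-1$ tokens and one sampled token, and verifies them at the best one-step rate. In the vertical direction, Block Verification [4] has the best acceptance length on a sampled chain. UniVer, by Weng, Hu and Yairi [5], carries the prefix probabilities of the second through the trees of the first. Its authors prove that it is never worse than Greedy.

A complete Greedy tree also contains a sampled chain of the same depth, so Block Verification is available on that tree at no extra cost. It is a serious competitor: on one model pair in a study of i.i.d. drafts [6], it beats every multi-path verifier based on one-step optimal transport. This suggests a question: *can one verifier be at least as good as both methods that UniVer unifies, and if not, how much of each can it keep?*

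Tossing a coin between the two methods keeps fractions with $\gamma_G+\gamma_B=1$. We know of no better guarantee in the literature. We show that the true frontier is a quarter circle.

Our contributions are:

- **Separation.** Every verifier that is optimal on the first token, including UniVer, can lose a factor $\Omega(\sqrt D)$ to a single chain. No bounded increase in width lets a verifier match both baselines.
- **Exact Trade-off.** For every width $m\ge2$, the achievable fractions are exactly those with $\gamma_G^2+\gamma_B^2\le1$. For example, keeping 95% of Greedy secures 31% of Block Verification, where the coin secures 5%.
- **Algorithms.** ArcVer attains the whole frontier, and a discretized version approaches it in polynomial time. A closed-form verifier keeps $(\sqrt5-1)/2$ of both baselines.

## 2 Preliminaries

### 2.1 Draft Trees and Verifiers

An *instance* consists of a finite vocabulary $\Sigma$, a target model $p$, a draft model $q$ and a depth $D$. Nodes are strings, the root $r$ is the empty string, and $v\preceq w$ means that $v$ is a prefix of $w$. We write $p(x\mid v)$ for next-token probabilities and $p(v)$ for prefix probabilities, and likewise for $q$.

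In the *Greedy tree* $T$ of width $m$, every node $v$ with $|v|<D$ has $m$ children. The set $H_v$ of the $m-1$ most likely draft tokens is always included, with ties broken in a fixed order. The last child is sampled, independently at each node, from $q(\cdot\mid v)$ conditioned to avoid $H_v$. We assume $q(H_v\mid v)<1$, so that this is defined. Token $x$ is thus a child with probability

$$\iota(x\mid v)=\begin{cases}1,&x\in H_v,\\ q(x\mid v)/(1-q(H_v\mid v)),&x\notin H_v.\end{cases}$$

A verifier outputs a node $V\in T$ and one further token. Let $Y$ be this output, completed to length $D+1$ by sampling from $p$. The verifier is *lossless* if $Y\sim p$. It is an *on-tree lossless* verifier if it is lossless on every instance and reads $p(\cdot\mid v)$ only for $v\in T$. It may know all of $q$.

Write $A(w)=\Pr[w\preceq V]$ and $N=|V|$, so that $\mathbb E N=\sum_{w\ne r}A(w)$. Probabilities include the randomness of drafting.

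### 2.2 The Two Baselines

Let $G(w)$ be the value of $A(w)$ for the Greedy method applied step by step. Let $B(w)$ be its value for Block Verification on a chain of length $D$ drawn from $q$. By [3, 4], $G(r)=B(r)=1$ and

$$G(vx)=G(v)\min\{p(x\mid v),\iota(x\mid v)\},\qquad B(vx)=\min\{B(v)p(x\mid v),\,q(vx)\}.\tag{1}$$

Their acceptance lengths are denoted $N_G$ and $N_B$.

To find a chain inside $T$, move from $v$ to each $u\in H_v$ with probability $q(u\mid v)$, and to the sampled child otherwise. The resulting path has law $q$. Hence both baselines are on-tree lossless verifiers for the same tree.

## 3 Method

### 3.1 Overview

Fix $\gamma_G,\gamma_B\ge0$ with $\gamma_G^2+\gamma_B^2\le1$. ArcVer promises each prefix the larger of its two discounted baseline probabilities. Like UniVer, it has a top-down phase and a bottom-up phase.

**Allocation Phase.** UniVer passes one number to each node. ArcVer passes a concave *profile* $\phi_v$, described by three numbers. Informally, $\phi_v(\theta)$ bounds the mass promised to any family of incomparable descendants that the subtree of $v$ reaches with probability $\theta$.

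**Decision Phase.** Each subtree returns a proposed node and a uniform label, with small labels indicating high priority. The parent keeps one proposal, or proposes itself, and issues a new uniform label.

### 3.2 ArcVer Algorithm

Define

$$g_v=\gamma_GG(v),\qquad b_v=\gamma_BB(v),\qquad c_v=\gamma_Bq(v),\qquad a_v=\max\{g_v,b_v\}.\tag{2}$$

By (1), $b_v\le c_v$ and $a_{vx}\le a_v\,p(x\mid v)$. For $\theta\in[0,1]$, let

$$\psi_v(\theta)=\max_{0\le y\le\theta}\Big\{g_vy+\sqrt{c_v(\theta-y)\min\{b_v,\,c_v(\theta+y)\}}\Big\},\qquad \phi_v=\min\{a_v,\psi_v\}.\tag{3}$$

The term $g_vy$ accounts for Greedy, and the square root bounds what Block Verification can add.

The expression in braces is jointly concave in $(\theta,y)$ and nondecreasing in $\theta$. So $\phi_v$ is concave and nondecreasing, with $\phi_v(0)=0$. Taking $y=0$ and $y=1$ shows that $\phi_v(1)=a_v$. By Cauchy–Schwarz,

$$\phi_v(\theta)\le\max_{0\le y\le\theta}\big\{g_vy+c_v\sqrt{\theta^2-y^2}\big\}=\theta\sqrt{g_v^2+c_v^2}.$$

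Let $f_v$ be the right derivative of $\phi_v$. At the root, $f_r\le\sqrt{\gamma_G^2+\gamma_B^2}\le1$. This is where the circle enters.

Let $C$ be the random set of child tokens of $v$, carrying independent uniform labels $U_x\in[0,1]$. A *local coupling* at $v$ is a randomized map from $(C,(U_x)_{x\in C})$ to a pair $(U,J)$. We require that $U$ be uniform on $[0,1]$, that $J\in C\cup\{\varnothing\}$, and that

$$\mathbb E\big[f_v(U)\,\mathbf 1\{J=x\}\,\ell(U_x)\big]=\int_0^1f_{vx}(u)\ell(u)\,du\tag{4}$$

for every token $x$ and every bounded measurable $\ell$. Lemma 2 shows that one exists.

**Algorithm 1 (ArcVer).**

1. Going down $T$, compute (2) for each node and for all its one-token extensions up to depth $D$.
2. At each leaf $v$, draw a uniform label $U_v$ and set $V_v=v$.
3. At each other node $v$, in post-order, apply the local coupling to the children's labels to obtain $(U_v,J)$. Set $V_v=V_{vJ}$, or $V_v=v$ if $J=\varnothing$.
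4. With probability $f_r(U_r)$ set $V=V_r$. Otherwise set $V=r$.
5. Output $V$ and a token $x$ drawn with probability proportional to $\bar a_V\,p(x\mid V)-\bar a_{Vx}$. Here $\bar a_r=1$, $\bar a_w=a_w$ for $1\le|w|\le D$, and $\bar a_w=0$ for $|w|>D$.

## 4 Theoretical Guarantees

We first show that ArcVer is well defined and lossless, then that its guarantees are optimal and can be approached efficiently. The last two theorems concern UniVer and wider trees. Proofs are in the appendices.

Suppose each child $x$ of $v$ is marked independently with probability $\theta_x$. Then some child is marked with probability

$$h_v(\theta)=1-\Big(1-\sum_{x\notin H_v}\iota(x\mid v)\theta_x\Big)\prod_{u\in H_v}(1-\theta_u).$$

The main technical step is the following inequality.

**Lemma 1 (Profile Inequality).** *For every $v$ with $|v|<D$ and every $\theta\in[0,1]^\Sigma$,*

$$\sum_x\phi_{vx}(\theta_x)\le\phi_v(h_v(\theta)).\tag{5}$$

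**Lemma 2 (Local Coupling).** *A local coupling exists at every such $v$. It can be chosen to depend only on $g_v,b_v,c_v$, $p(\cdot\mid v)$ and $q(\cdot\mid v)$.*

**Theorem 3 (Losslessness).** *ArcVer is an on-tree lossless verifier, and $A(w)=a_w$ for $1\le|w|\le D$.*

We consider a guarantee on prefixes and a weaker guarantee on length:

$$A(w)\ge\max\{\gamma_GG(w),\gamma_BB(w)\}\quad\text{for all }|w|\le D,\tag{6}$$

$$\mathbb EN\ge\max\{\gamma_G\,\mathbb EN_G,\ \gamma_B\,\mathbb EN_B\}.\tag{7}$$

**Theorem 4 (Quarter-Circle Law).** *Fix $m\ge2$ and $\gamma_G,\gamma_B\in[0,1]$. The following are equivalent.*

- *(a) $\gamma_G^2+\gamma_B^2\le1$.*
- *(b) Some on-tree lossless verifier satisfies (6) on every instance.*
- *(c) Some on-tree lossless verifier satisfies (7) on every instance.*
- *(d) On every instance, some lossless verifier with full knowledge of $p$ satisfies (6).*

**Remark.** By (d), solving the global linear program of [5, Appendix C] would not enlarge the region for (6). For (7) the on-tree restriction matters, since a verifier that knows $p$ could simply run the better baseline.

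**Theorem 5 (Efficient Verification).** *There are on-tree lossless verifiers with the following properties.*

- *(i) For rational inputs with $\gamma_G^2+\gamma_B^2\le1$ and $\varepsilon\in(0,1)$, one satisfies (6) with the pair $(1-\varepsilon)(\gamma_G,\gamma_B)$. Its expected time is polynomial in $|T|$, $|\Sigma|$, $1/\varepsilon$ and the input bit length.*
- *(ii) Another satisfies (6) with $\gamma_G=\gamma_B=(\sqrt5-1)/2$, using $O(|\Sigma|+m\log m)$ arithmetic operations per node.*

**Theorem 6 (A Chain Can Beat UniVer).** *For all $m,D\ge2$ there is an instance with $\mathbb EN_B\ge\sqrt D-1$ on which every lossless verifier that maximizes $\Pr[N\ge1]$, including UniVer, has $\mathbb EN\le2$.*

**Theorem 7 (Bounded Width Does Not Suffice).** *Keep the two baselines, with $m\ge2$. Replace $T$ by any random tree of depth at most $D$ whose law depends only on $q$ and $D$. Suppose each node has at most $M$ children, all of positive draft probability. If an on-tree lossless verifier satisfies (7) on every instance with $\gamma_G=\gamma_B=\gamma$, then $\gamma\le1-4^{-M}$.*

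## 5 Related Work

**Multi-Draft and Multi-Step Verification.** SpecTr [8] introduced optimal transport for several drafts, and Hu et al. [3] solved the one-step problem for Greedy sampling. Traversal Verification [9], UniVer [5] and Layer Verification [10] extend sequence-level verification to trees. TreeStack [11] gives examples of how pruning and sibling order affect acceptance length. The closest result to ours is the comparison with Greedy in [5, Theorem 6], which corresponds to the point $(1,0)$.

**Limits of Verification.** Thomas, Hidary and Pal [7] show that Block Verification remains optimal on a chain under full information. They also describe i.i.d. multi-path verification by node budgets and Hall-type constraints on antichains. Our residual step and our upper bound use these two ideas.

**Allocation Theory.** Lemma 2 is a variant of Border's theorem on reduced-form auctions [12], and its proof follows his separation argument. The polymatroid implementation in Theorem 5(i) follows Alaei et al. [13]. The merging step in Theorem 5(ii) is a two-element form of contention resolution [14]. What is new here is the profile (3), the inequality (5) and the matching instances.

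## 6 Conclusion

The guarantees of Greedy and Block Verification cannot both be kept in full. The fractions that can be kept together form a quarter disc, at every width, and an on-tree verifier attains its boundary.

**Limitations and Future Work.** These are worst-case results over all depths and vocabularies, and we report no experiments. ArcVer accepts exactly the mass it promises, so it should not be expected to beat UniVer on typical inputs. Its exact local coupling is obtained by an existence argument. We leave open a closed-form verifier on the circle, and the exact region at each fixed depth.

## References

[1] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML 2023.

[2] C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.

[3] Z. Hu et al. Towards optimal multi-draft speculative decoding. ICLR 2025.

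[4] Z. Sun et al. Block verification accelerates speculative decoding. ICLR 2025.

[5] Y. Weng, Q. Hu, T. Yairi. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543.

[6] R. Thomas, T. Kitanovski, M. Goldblum, A. Pal. Dynamic delayed tree expansion for improved multi-path speculative decoding. arXiv:2602.16994.

[7] R. Thomas, D. Hidary, A. Pal. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961.

[8] Z. Sun et al. SpecTr: Fast speculative decoding via optimal transport. NeurIPS 2023.

[9] Y. Weng et al. Traversal verification for speculative tree decoding. NeurIPS 2025.

[10] Layer verification accelerates speculative tree decoding. 2026. icml.cc/virtual/2026/75213.

[11] TreeStack: Bounded-state tree verification for language models with recurrent layers. arXiv:2612.44947.

[12] K. Border. Implementation of reduced form auctions: A geometric approach. Econometrica 59, 1991.

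[13] S. Alaei, H. Fu, N. Haghpanah, J. Hartline, A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. arXiv:1203.5099.

[14] U. Feige, J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. FOCS 2006.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## A A Two-Layer Example of the Conflict

**Setup.** Let $\Sigma=\{u_1,\dots,u_{m-1}\}\cup[n]\cup\{\bot\}$, with ties broken in favor of the $u_i$. We use two draft distributions:

- The *flat* one is uniform on $\Sigma\setminus\{\bot\}$.
- The *peaked* one gives $n^{-2}$ to each token other than $u_1$ and $\bot$, and the rest to $u_1$.

For large $n$, both have top set $\{u_1,\dots,u_{m-1}\}$ and a sampled child uniform on $[n]$. Fix a rational $t\in(0,1)$, and take $n$ large with $tn$ an integer.

The root is a *fork*. At a fork $v$ the draft is peaked. The target gives $t$ to $u_1$ and $1/n$ to each $x\in[(1-t)n]$. We call these nodes $vx$ *exits*.

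At the *gate* $vu_1$ the draft is flat and the target is uniform on $[tn]$. We call the corresponding $tn$ nodes *ends*. The draft is flat everywhere else.

An exit or end $w$ is *dead* if $p(\bot\mid w)=1$, and *live* if $p(\cdot\mid w)=q(\cdot\mid w)$. All unspecified target distributions equal the draft. No draft token below a dead node can be accepted. By (1), both baselines continue to depth $D$ once they accept a live node.

For large $n$, (1) gives $B(u_1)=t$, and $B(w)=\min\{1/n,q(w)\}=q(w)$ at each end $w$. So the total of $B$ over the ends tends to $t$ as $n\to\infty$.

**Proof of Theorem 6.** Make the exits dead and the ends live. Then $\mathbb EN_B\ge tD-o(1)$ as $n\to\infty$.

Every lossless verifier has $A(x)\le\min\{p(x),\iota(x\mid r)\}$ for each token $x$, and Greedy attains all these bounds. A verifier that maximizes $\Pr[N\ge1]$ must therefore attain them too. UniVer is such a verifier by [5, Theorem 5].

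At an exit this means $A(x)=1/n=\Pr[x\in T]$, so an exit is accepted whenever it is drafted. To have $N\ge2$, the root's sample must then miss the exits and the gate's sample must be an end. These events are independent, and each has probability $t$. Hence

$$\mathbb EN\le1+(D-1)t^2.$$

Take $t=1/\lceil\sqrt D\rceil$. Then $\mathbb EN\le2$ and $tD>\sqrt D-1$. ∎

The effect is visible on the binary tree of depth $5$ used in [5]. With $t=1/2$ and $n=100$, UniVer accepts at most $2$ of its $62$ draft tokens in expectation, while the chain accepts more than $2.46$ of its $5$.

## B Proofs of the Theorems

### B.1 The Profile Inequality

Write $h_1\oplus h_2=h_1+h_2-h_1h_2$. We first show how to combine two groups of children.

**Lemma 8.** *Let $0\le s\le h_1\le1$, $0\le y_2\le h_2\le1$ and $\alpha=1-s$. Suppose $e_1,e_2,y_1\ge0$ satisfy*

$$e_1+y_1\le s,\qquad e_1+y_1^2\le sh_1,\qquad e_2\le(h_2-y_2)\min\{\alpha,h_2+y_2\}.$$

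*Then $Q:=e_1+e_2+(y_1+\alpha y_2)^2\le(h_1\oplus h_2)^2$.*

*Proof.* Put $h=h_1\oplus h_2$.

*Case 1: $h_2\le\alpha$.* For $\tau\ge0$ we have $\min\{\alpha,\tau\}\le(1-\alpha^2)\alpha+\alpha^2\tau\le2s\alpha+\alpha^2\tau$. Therefore

$$e_2\le2s\alpha(h_2-y_2)+\alpha^2(h_2^2-y_2^2).$$

Let $k=s+\alpha h_2$. Using $y_1\le s$,

$$Q\le sh_1+2s\alpha h_2+\alpha^2h_2^2=k^2+s(h_1-s).$$

Since $h=k+(h_1-s)(1-h_2)$, it suffices to show that $2k(1-h_2)\ge s$. If $h_2\le1/2$, this follows from $k\ge s$. Otherwise it follows from $k\ge h_2>1/2$ and $1-h_2\ge s$.

*Case 2: $h_2\ge\alpha$.* Here we use $Q\le e_1+\alpha(h_2-y_2)+(y_1+\alpha y_2)^2$. This bound is convex in $y_2$, so we check the endpoints of $[0,h_2]$.

At $y_2=0$ it is at most $sh_1+\alpha h_2$, where $s\le h_1$, $\alpha\le h_2$ and $s+\alpha=1$. These conditions are symmetric, so assume $h_1\ge h_2$. Then $h_1\ge1/2$, and

$$sh_1+\alpha h_2\le h_1^2+(1-h_1)h_2\le h^2.$$

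At $y_2=h_2$ the bound equals $\nu(h_2)^2$, where $\nu(\tau)=\sqrt{e_1+(y_1+\alpha\tau)^2}$ is convex. We have $\nu(0)\le h_1$. Also $\nu(1)\le1$, because $y_1+\alpha\le1-e_1$. Hence $\nu(h_2)\le(1-h_2)h_1+h_2=h$. ∎

**Proof of Lemma 1.** Since $\sum_xa_{vx}\le a_v$, it suffices to prove (5) for $\psi$. Drop $v$ from the notation, writing $p_x,q_x,\iota_x$ and $h=h_v(\theta)$. Put $\rho=b/c\in[0,1]$, with $\rho=0$ if $c=0$.

*Step 1: Reduction.* Let $y_x$ attain the maximum in $\psi_{vx}(\theta_x)$, and put $\Delta_x=\theta_x-y_x$. Define $z_x\ge0$ by $z_x^2=\Delta_x\min\{\rho p_x/q_x,\theta_x+y_x\}$, with $z_x=0$ if $q_x=0$. Then

$$q_xz_x^2\le\rho p_x\Delta_x,\qquad z_x^2+y_x^2\le\theta_x^2.\tag{8}$$

Let $y=\sum_x\min\{p_x,\iota_x\}y_x$ and $z=\sum_xq_xz_x$. Since $b_{vx}\le c\rho p_x$ and $c_{vx}=cq_x$, we have $\sum_x\psi_{vx}(\theta_x)\le gy+cz$. By (3), this is at most $\psi_v(h)$ once we prove

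$$y\le h,\qquad z^2\le\rho(h-y),\qquad z^2+y^2\le h^2.\tag{9}$$

*Step 2: The sampled child.* In this step all sums run over $x\notin H$. Define

$$h_0=\sum\iota_x\theta_x,\qquad y_0=\sum\min\{p_x,\iota_x\}y_x,\qquad s_0=\min\{1-p(H),h_0\},$$

$$e_0=(1-q(H))\Big(\sum\iota_xz_x\Big)^2,\qquad R=\Big(\sum\sqrt{\iota_xp_x\Delta_x}\Big)^2.$$

Because $q_x=(1-q(H))\iota_x$, (8) gives $e_0\le\rho R$. Cauchy–Schwarz gives both $R\le\sum p_x\Delta_x$ and $R\le\sum\iota_x\Delta_x$. Hence $R+y_0\le s_0$.

The planar vector $(\sqrt{e_0},y_0)$ is bounded coordinatewise by each of

$$\sum\iota_x\,(z_x,y_x)\qquad\text{and}\qquad\sum\sqrt{\iota_xp_x}\,\big(\sqrt{\Delta_x},\sqrt{y_x}\big).$$

The first has norm at most $h_0$. The second has norm at most $\sum\sqrt{\iota_xp_x\theta_x}\le\sqrt{(1-p(H))h_0}$. Altogether,

$$e_0+y_0\le R+y_0\le s_0,\qquad e_0+y_0^2\le s_0h_0.\tag{10}$$

*Step 3: The deterministic children.* For $K\subseteq H$, put

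$$h_K=1-\prod_{u\in K}(1-\theta_u),\qquad e_K=\sum_{u\in K}q_uz_u^2,\qquad y_K=\frac{\sum_{u\in K}p_uy_u}{p(K)},$$

with $y_K=0$ if $p(K)=0$. We claim that

$$e_K\le p(K)(h_K-y_K),\qquad e_K+y_K^2\le h_K^2.\tag{11}$$

The first inequality follows from (8) and $\theta_u\le h_K$. It implies the second when $p(K)=0$.

Otherwise use induction on $|K|$. Write $K=K'\cup\{u\}$ with $u\notin K'$, and put $\omega=p_u/p(K)$ and $s=\min\{\omega,\theta_u\}$. Apply Lemma 8 with

$$(h_1,y_1,e_1)=(\theta_u,\ \omega y_u,\ q_uz_u^2),\qquad(h_2,y_2,e_2)=(h_{K'},y_{K'},e_{K'}).$$

By (8) and $p_u\le\omega$, we have $e_1+y_1\le\omega\theta_u\le s$ and $e_1+y_1^2\le\min\{\omega\theta_u,\theta_u^2\}=sh_1$. The hypothesis on $e_2$ follows from (11) for $K'$, since $p(K')\le1-\omega\le1-s$. Finally $y_K\le y_1+(1-s)y_2$, so the lemma proves the claim.

*Step 4: All children.* We have $h=h_0\oplus h_H$, $y=y_0+p(H)y_H$ and $p(H)\le1-s_0$. Jensen's inequality, with weights $1-q(H)$ and $(q_u)_{u\in H}$, gives $z^2\le e_0+e_H$.

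Put $R'=R+\sum_{u\in H}p_u\Delta_u$. Then $z^2\le\rho R'$, and

$$R'+y\le s_0+\sum_{u\in H}p_u\theta_u\le s_0\oplus h_H\le h.$$

This proves the first two parts of (9). By (10) and (11), Lemma 8 applies to $(h_0,y_0,e_0)$ and $(h_H,y_H,e_H)$ with $s=s_0$. It gives $e_0+e_H+y^2\le h^2$, which proves the third. ∎

### B.2 Existence of Local Couplings

**Proof of Lemma 2.** The input $X=(C,(U_x)_{x\in C})$ lies in a finite union of cubes. Consider all joint laws of $(X,U,J)$ in which $X$ has its given law, $U$ is uniform and $J\in C\cup\{\varnothing\}$. They form a convex, weakly compact set.

Each such law defines a measure $\mu$ on $\Sigma\times[0,1]$ by $\mu(\ell)=\mathbb E[f_v(U)\ell(J,U_J)]$, where $J=\varnothing$ contributes zero. This map is affine. It is weakly continuous because $f_v$ is bounded, has at most countably many discontinuities, and is evaluated at a uniform variable. Its image $\mathcal K$ is therefore convex and compact.

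We need $\mathcal K$ to contain the measure $\mu^*$ with density $f_{vx}(u)$. If it does not, Hahn–Banach gives a continuous $\ell$ with $\mu^*(\ell)>\mu(\ell)$ for all $\mu\in\mathcal K$.

Let $\Lambda=\max\{0,\max_{x\in C}\ell(x,U_x)\}$. Take $J$ to be a maximizing child, or $\varnothing$ if $\Lambda=0$. Take $U$ to be the randomized upper quantile of $\Lambda$, so that $\{\Lambda>\tau\}=\{U<\Pr[\Lambda>\tau]\}$ almost surely.

For $\tau\ge0$, let $\theta_x(\tau)$ be the Lebesgue measure of $\{u:\ell(x,u)>\tau\}$. Then $\Pr[\Lambda>\tau]=h_v(\theta(\tau))$. For this choice of $(U,J)$, Lemma 1 gives

$$\mu(\ell)=\int_0^\infty\phi_v\big(h_v(\theta(\tau))\big)\,d\tau\ge\int_0^\infty\sum_x\phi_{vx}(\theta_x(\tau))\,d\tau\ge\mu^*(\ell).$$

The last step holds because the nonincreasing function $f_{vx}$ integrates to at most $\phi_{vx}(\theta)$ on any set of measure $\theta$. This is a contradiction.

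So some joint law yields $\mu^*$, and its conditional law of $(U,J)$ given $X$ is a local coupling. The problem just solved involves only the data listed in the lemma. ∎

### B.3 Losslessness of ArcVer

**Proof of Theorem 3.** We show from the leaves upward that, given $v\in T$, the label $U_v$ is uniform and

$$\mathbb E\big[f_v(U_v)\mathbf 1\{w\preceq V_v\}\big]=a_w\qquad\text{for all }w\succeq v,\ |w|\le D.$$

Given the child set, different subtrees return independent pairs with uniform labels. The local coupling therefore receives the correct input, and $U_v$ is uniform.

For $w=v$ the expectation is $\phi_v(1)=a_v$. For $w\succeq vx$, put $\ell(u)=\Pr[w\preceq V_{vx}\mid U_{vx}=u]$. The coupling sees the subtrees only through their labels. So the expectation is the left side of (4), whose right side is $a_w$ by induction.

Step 4 now gives $A(w)=\bar a_w$ for all $w$. The weights in Step 5 are nonnegative, and at $v$ they sum to $A(v)-\sum_xA(vx)=\Pr[V=v]$. The output is thus $vx$ with probability $A(v)p(x\mid v)-A(vx)$.

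Let $o$ have length $D+1$. Write $o_j$ for its prefix of length $j$, and $p(o\mid o_j)$ for the target probability of the remaining tokens. Then

$$\Pr[Y=o]=\sum_{j=1}^{D+1}\big[A(o_{j-1})\,p(o\mid o_{j-1})-A(o_j)\,p(o\mid o_j)\big]=p(o).$$

Every step uses target distributions only at nodes of $T$. ∎

### B.4 Optimality of the Quarter Circle

**Proof of Theorem 4.** Theorem 3 gives (a)⇒(b), and (b) implies both (c) and (d). It remains to derive (a) from each of these.

*The instance.* Repeat the construction of Appendix A for $L$ rounds. The $tn$ distinguished children of a gate are now forks if their depth is less than $2L$, and ends otherwise. Let $S_G$ be the set of all exits and $S_B$ the set of ends. Their union $S$ is an antichain. Let $p^0$ be the target in which all of $S$ is dead.

The total of $G$ over the forks at depth $2i$ is $t^{2i}$, and a fraction $1-t$ of it passes to their exits. The calculation in Appendix A shows inductively that $B=q$ at all forks and ends. Hence

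$$G(S_G)=I:=\frac{1-t^{2L}}{1+t},\qquad B(S_B)\to t^L\quad(n\to\infty).$$

Let $\eta_j$ be the probability that the subtree of a fork with $j$ rounds left meets $S$. Then $\eta_0=1$ and $\eta_j=1-t+t^2\eta_{j-1}$. So $\Pr[T\cap S\ne\emptyset]=I+t^{2L}$.

*Using (d).* At most one member of $S$ is a prefix of $V$, and that member lies in $T$. Therefore

$$\gamma_GG(S_G)+\gamma_BB(S_B)\le\Pr[T\cap S\ne\emptyset].\tag{12}$$

*Using (c).* Let $D>2L$. For $w\in S$, obtain $p^w$ from $p^0$ by making $w$ live. This changes only $p(\cdot\mid w)$. Under $p^w$,

$$\mathbb EN\le2L+(D-2L)\Pr[w\in T,\ w\preceq Y],$$

while $\mathbb EN_G\ge(D-2L)G(w)$ and $\mathbb EN_B\ge(D-2L)B(w)$. So (7) gives

$$\Pr[w\in T,\ w\preceq Y]\ge\max\{\gamma_GG(w),\gamma_BB(w)\}-\frac{2L}{D-2L}.\tag{13}$$

By losslessness, the left side equals $p(w)-\Pr[w\notin T,\ w\preceq Y]$. When $w\notin T$, the verifier receives the same input under $p^w$ and $p^0$. The chance of completing its output to $w$ is also the same, as is $p(w)$. Hence (13) holds under $p^0$, for every $w\in S$.

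The events in (13) are disjoint for different $w$. Summing gives (12) with an additional error $2L|S|/(D-2L)$, which vanishes as $D\to\infty$.

*The limit.* In (12), let $n\to\infty$. Then let $t\to1$ and $L\to\infty$ with $t^L\to\zeta\in(0,1)$. We obtain

$$\gamma_G\,\frac{1-\zeta^2}{1+\zeta^2}+\gamma_B\,\frac{2\zeta}{1+\zeta^2}\le1.$$

As $\zeta$ varies, the coefficient vector runs through all unit vectors with positive coordinates. Thus $\gamma_G^2+\gamma_B^2\le1$. ∎

**Proof of Theorem 7.** Take $L=1$ and $t=1/2$, but let the exit tokens and the end tokens be independent uniformly random halves of $[n]$. The draft model does not depend on these halves, so neither does the law of the tree.

The root and the gate each have at most $M$ children. On average over the halves, the tree therefore misses $S$ with probability at least $(1/2-M/n)^{2M}$. For each $D$, fix halves for which this bound holds.

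The derivation of (13) applies to this tree unchanged. Summing over $S$ gives

$$\gamma\big(G(S_G)+B(S_B)\big)\le1-(1/2-M/n)^{2M}+\frac{2n}{D-2}.$$

Let $D\to\infty$ and then $n\to\infty$. The left side tends to $\gamma$. ∎

### B.5 Efficient Verification

**Proof of Theorem 5(i).** Let $\delta=\varepsilon/(2D)$. If $b_v=0$, then $\phi_v$ is linear, and we use the grid $\{0,1\}$. Otherwise (3) shows that $\phi_v$ is linear on $[0,b_v/(2c_v)]$. We then use $0$ and the points $1,(1-\delta),(1-\delta)^2,\dots$, stopping at the first one in that interval. This grid has polynomial size.

Each grid value of $\phi_v$ is given by a one-dimensional concave maximization. Round it down to a rational within a factor $1-\delta$, keeping $\phi_v(1)=a_v$ exact. Take the least concave majorant and multiply it by $(1-\delta)^{2|v|}$. The result $\hat\phi_v$ is concave, nondecreasing and linear on each grid cell, and

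$$(1-\delta)^{2|v|+2}\phi_v\le\hat\phi_v\le(1-\delta)^{2|v|}\phi_v.$$

So (5) holds for $\hat\phi$, and $\hat\phi_r$ has slope at most $1$. The masses $\hat a_v=\hat\phi_v(1)$ satisfy $\hat a_v\ge(1-\varepsilon)a_v$ and $\hat a_{vx}\le\hat a_v\,p(x\mid v)$. The proof of Theorem 3 therefore applies, and it remains to compute the local couplings.

The *type* of a child is its token $x$ together with the grid cell containing its label. The demand $d$ of a type is the increment of $\hat\phi_{vx}$ over that cell. For a set $W$ of types, let $P(W)$ be the probability that some child has a type in $W$. The function $F(W)=\hat\phi_v(P(W))$ is monotone and submodular, with $F(\emptyset)=0$. By (5) and concavity, $d(W)\le F(W)$. So $d$ lies in the polymatroid of $F$.

We use the following standard fact [15]. Given a value oracle for $F$, a rational point of its polymatroid can be written in polynomial time as a convex combination of greedy vectors. A greedy vector is specified by an ordered list of some of the types. If $W_i$ is the set of the first $i$, it assigns $F(W_i)-F(W_{i-1})$ to the $i$th type, and zero to unlisted types.

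Draw a list from this combination. If its $i$th type is the first one present, let $J$ be that child and draw $U$ uniformly from $[P(W_{i-1}),P(W_i)]$. If no listed type is present, let $J=\varnothing$ and draw $U$ uniformly from the rest of $[0,1]$. Then $U$ is uniform and (4) holds for $\hat\phi$. Only the cell of each label needs to be sampled, and all probabilities are rational. ∎

**Proof of Theorem 5(ii).** Let $\lambda=(\sqrt5-1)/2$, so that $\lambda(1+\lambda)=1$. Use (2) with $\gamma_G=\gamma_B=\lambda$, and put

$$\kappa(g,c)=\max\{g+\lambda c,\ c+\lambda g\},\qquad k_v=\kappa(g_v,c_v).$$

Then $k_r=1$ and $a_v\le k_v$.

A *test of capacity $K$* for a set of siblings either fails or returns a drafted node extending one of them. Each $w$ extending one of them must be a prefix of the returned node with probability $a_w/K$. The *mass* of the test is the sum of $a$ over the siblings. We can raise the capacity to any $K'\ge K$ by running the test with probability $K/K'$. Tests of mass zero are omitted.

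By induction from the leaves, we build a test of capacity $k_v$ for $\{v\}$, given $v\in T$. It suffices to build a test of capacity $k_v$ for all possible children of $v$, of mass $a'$ say ($a'=0$ at a leaf). When that test fails, we return $v$ with probability $(a_v-a')/(k_v-a')$. At the root, failure means $V=r$. Then $A(w)=\bar a_w$, and Step 5 of Algorithm 1 gives losslessness as before.

Fix $v$, drop it from the notation, and put $\alpha=p(H)$ and $\beta=q(H)$.

*The deterministic children.* Sort $H$ by increasing $p_u/q_u$, and put $K_1=\kappa(g\alpha,c\max\{\alpha,\beta\})$. Suppose the predecessors of $u$ hold a fraction $\tau$ of $\alpha$. They then hold at least a fraction $\tau$ of $\beta$, so $k_{vu}\le(1-\tau)K_1$. Their mass $\sigma$ is at most $\max\{g,c\}\tau\alpha\le\tau K_1$. Visit $H$ in order until a test succeeds, running the test of $u$ with probability $k_{vu}/(K_1-\sigma)\le1$. This is a test of capacity $K_1$ and mass $a_1\le\max\{g,c\}\alpha$.

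*The sampled child.* Put $K_2=\kappa(g,c(1-\beta))$. Run the test of the sampled token $x$ with probability $k_{vx}/(\iota_xK_2)\le1$. This is a test of capacity $K_2$ for $\Sigma\setminus H$. Its mass satisfies $a_2\le g(1-\alpha)+(c-g)_+(1-\beta)$, and also $a_2\le k(1-\alpha)$.

*Merging.* The two tests are independent, and $K_1,K_2\le k$. Suppose that

$$\frac{K_2(k-K_1)}{a_2}+\frac{K_1(k-K_2)}{a_1}\ge k.\tag{14}$$

Raise $K_1$ and then $K_2$ toward $k$ until equality holds. This is possible because the left side is affine in each of them and vanishes at $K_1=K_2=k$. Put test 2 first with probability $K_2(k-K_1)/(ka_2)$, and test 1 first otherwise. Run the later test only if the earlier one fails. Test $i$ is then run with probability exactly $K_i/k$, which gives capacity $k$.

It remains to check (14). If $\alpha\ge\beta$, then $K_1=\alpha k$, and after raising $K_2$ to $k$ the first term is at least $k$. So assume $\alpha<\beta$. By homogeneity there are two cases.

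*Case 1: $g=1\ge c$.* Put $y=c\beta$, so that $K_2=k-\lambda y\ge1$. If $y\le\alpha$, then $K_1=\alpha+\lambda y$. Hence $k-K_1\ge a_2$ and $K_1\ge a_1$, which gives (14).

If $y>\alpha$, then $K_1=y+\lambda\alpha\ge(1+\lambda)a_1$, so the second term is at least $y$. Since $k-y\ge\lambda$, we also have $k-K_1\ge(k-y)(1-\alpha)$, so the first term is at least $k-y$.

*Case 2: $c=1>g$.* Put $y=1-\beta$ and $d=g+y-gy$. Here $k=1+\lambda g$ and $K_1=\beta+\lambda g\alpha\ge ka_1$. Moreover,

$$\frac{k-K_1}{a_2}\ge\frac{y+\lambda g(1-\alpha)}{(1-g)y+g(1-\alpha)}\ge\frac{y+\lambda g}{d}=k-\frac{\lambda g(1-y)(\lambda+g)}{d},$$

where the second inequality holds because the middle fraction is nondecreasing in $\alpha$. Now $K_2(1-y)\le(g+y)(1-y)\le d$ and $\lambda+g\le k$. So the left side of (14) is at least $k^2-\lambda gk=k$.

Each node requires one sort of $H$ and a constant number of passes over the vocabulary. ∎
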